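# Recovering Polynomial Local Interactions from Space-Time Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance function specifies a centered Gaussian random field, but it usually says little about a non-Gaussian one. We show that equilibrium fields with local interactions behave differently. We add a polynomial potential of arbitrary degree to the Spartan Hamiltonian and study the associated Langevin equation in up to three dimensions, with no smallness or convexity assumption. Among even potentials, the two-point space-time covariance determines the Hamiltonian. This holds on periodic domains and for every equilibrium field with finite moments on the whole space. On periodic domains, every potential outside one explicit hypersurface is determined among all polynomial potentials, up to a shift and a reflection of the field. The covariance then determines the law of the centered field up to sign. The proof rests on exact high-wavenumber asymptotics of the relaxation spectrum, which has an infinite sequence of thresholds. These asymptotics also show that the space-time spectral density is rational only if the equation is linear.

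## 1 Introduction

Most methods for space-time data describe dependence through a covariance function. Hristopulos and Tsantili [1] proposed to obtain such functions from statistical mechanics. One chooses a Hamiltonian with local interactions, lets the field relax according to the corresponding Langevin equation, and computes the equilibrium covariance. They carried this out for the quadratic Spartan Hamiltonian [2], which contains gradient and curvature terms, and they named nonlinear equations as a direction for further work. Related linear constructions appear in [3, 4, 5].

One advantage of this approach is that the parameters of the covariance have a physical meaning. For a Gaussian field they can be read from the spectral density. For a nonlinear equation, such as the stochastic Swift–Hohenberg equation [6], no formula for the covariance is available, and different Hamiltonians might share the same one. Such ambiguities do occur in other non-Gaussian models. For example, changing the sign of a Hermite coefficient in a pointwise transform of a Gaussian field leaves the covariance unchanged.

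We prove that, for Spartan Hamiltonians with a polynomial potential in $d\le3$, the passage from the Hamiltonian to the covariance can be inverted. The result covers all even potentials. On periodic domains it also covers all potentials that satisfy one explicit nondegeneracy condition. The coupling may be arbitrarily strong.

Earlier uniqueness results use more information than the covariance. The maximum entropy argument [7], in the form given by Henderson [8], determines an interaction from the expectations of the terms that it contains. For a potential of degree $n$, this requires one-point moments up to order $n$. Statistical estimators of reaction terms use observed trajectories [9], and inverse problems for nonlinear waves use controlled sources [10]. The Jost–Schroer theorem [11] recognizes a free quantum field from its two-point function, but it does not distinguish between interacting fields. We are not aware of an earlier theorem that recovers a nonlinear potential of arbitrary degree from the covariance of a Langevin field.

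The mechanism is the following. A linear mode with large wavevector $\mathbf k$ relaxes at a rate proportional to $|\mathbf k|^4$. The nonlinearity couples it to products of $N$ modes with wavevectors close to $\mathbf k/N$, and these products relax $N^3$ times more slowly. Near this rate, the leading part of the spectrum is the mean square of an explicit polynomial in the field. As $N$ grows, these polynomials approach monomials, so that higher moments can be read from the covariance.

Several ingredients have precedents in physics. Multi-mode thresholds occur in fluctuating hydrodynamics [12, 13]. Tree amplitudes at threshold were studied by Voloshin [14] and Brown [15]. The separation of short and long scales follows the idea of the operator product expansion [16]. Here the self-adjointness of the generator controls the remainder of the expansion at any coupling.

Section 2 fixes notation. Section 3 defines the model and states the uniqueness theorem. Section 4 treats the generator of the dynamics, and Section 5 derives the threshold asymptotics. Section 6 estimates the threshold amplitudes, which Section 7 uses to recover the Hamiltonian. Section 8 contains conclusions and open cases.

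## 2 Mathematical Preliminaries

Let $d\in\{1,2,3\}$ and $h=(4-d)/2$. The domain $\mathcal D$ is either $\mathbb R^d$ or a torus $\mathbb R^d/L\mathbb Z^d$. Functions on a torus are regarded as periodic functions on $\mathbb R^d$. The measure $\varpi$ on wavevectors is $d\mathbf q/(2\pi)^d$ in the first case. In the second it is $L^{-d}$ times the counting measure on $(2\pi/L)\mathbb Z^d$.

Angle brackets denote expectation, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. For a field $x$ and a Schwartz function $K$ we write
$$x[K]=\big(K(-i\nabla)x\big)(\mathbf 0).$$
A *cylinder polynomial* is a polynomial in finitely many such variables. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

**Wick products.** Let $\sigma$ be a finite even measure. The Wick product $:\!x[K_1]\cdots x[K_m]\!:$ is the usual polynomial defined with the contractions $\int K_i(\mathbf q)K_j(-\mathbf q)\,\sigma(d\mathbf q)$. Two algebraic rules hold for arbitrary fields [17].

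- A product of Wick products is the sum, over all partial contractions between different factors, of the Wick products of the remaining variables.
- If $x=z+y$, then
$$:\!\textstyle\prod_i x[K_i]\!:\;=\sum_S\prod_{i\in S}y[K_i]\;:\!\prod_{i\notin S}z[K_i]\!:.$$

If $Z$ is a centered stationary Gaussian field with spectral measure $\sigma$, its Wick products extend to multiple integrals $I_m^Z(K)$ for $K\in L^2(\sigma^{\otimes m})$. For $r<\infty$ they satisfy [17]
$$\|I_m^Z(K)\|_2^2=m!\,\|K^{\rm sym}\|_{L^2(\sigma^{\otimes m})}^2,\qquad \|I_m^Z(K)\|_r\le C_{m,r}\|I_m^Z(K)\|_2. \tag{1}$$

**Functional calculus.** Every $\phi\in C_c^\infty(\mathbb R)$ has an extension $\phi^{\mathbb C}\in C_c^\infty(\mathbb C)$ such that $\bar\partial\phi^{\mathbb C}=O(|\operatorname{Im}z|^j)$ for all $j$. For a self-adjoint operator $B$, the Helffer–Sjöstrand formula [18, Chapter 8] states that
$$\phi(B)=-\frac1\pi\int\bar\partial\phi^{\mathbb C}(z)\,(z-B)^{-1}\,d^2z. \tag{2}$$
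If $(z-B)^{-1}$ is replaced by $\prod_{l=0}^j(z-e_l)^{-1}$ with real $e_l$, the integral gives the divided difference $\phi[e_0,\dots,e_j]$.

## 3 Nonlinear Local Interaction Random Fields

### 3.1 Hamiltonian and Langevin equation

Consider the energy functional
$$\mathcal H[x]=\int_{\mathcal D}d\mathbf s\,\Big\{\frac\mu2(\nabla^2x)^2+\frac\eta2|\nabla x|^2+V(x)\Big\}.$$
Here $\mu>0$, $\eta\in\mathbb R$, and $V$ is a real polynomial of even degree $n\ge2$ with positive leading coefficient. The Gaussian models of [1] with positive curvature coefficient have $n=2$. Set $\kappa=1+\eta^2/(4\mu)$ and
$$Q(\mathbf k)=\mu|\mathbf k|^4+\eta|\mathbf k|^2+\kappa\ge1,\qquad F(x)=V'(x)-\kappa x,\qquad p=n-1.$$
The relaxational Langevin equation [19] with kinetic coefficient $\Gamma>0$ is
$$\partial_tX=-\Gamma\,\big[Q(-i\nabla)X+F(X)\big]+\zeta, \tag{3}$$
where $\zeta$ is space-time white noise on $\mathcal D\times\mathbb R$ with intensity $2\Gamma$. The measure $\sigma=\varpi/Q$ is finite, and
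$$\sigma\{|\mathbf q|\ge R\}=O(R^{-2h}). \tag{4}$$
All Wick products below refer to this measure.

An *equilibrium field* is a continuous random field $X(\mathbf s,t)$ with the following properties.

1. It is an adapted solution of (3), tested against Schwartz functions.
2. It is stationary in space and time, and $X(\mathbf 0,0)$ has finite moments of all orders.
3. The process $t\mapsto X(\cdot,t)$ is Markov and reversible.

On a torus, the term always refers to the stationary solution with the Gibbs law. That law has density proportional to $\exp\{-\int_{\mathcal D}(V(x)-\kappa x^2/2)\}$ with respect to the Gaussian law with spectral measure $\sigma$. Properties 1–3 then follow from the standard theory of gradient systems [20, 21]. On $\mathbb R^d$ we take them as the definition. We do not address existence there, and we assume neither uniqueness nor decay of correlations.

The covariance function is
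$$C(\mathbf r,\tau)=\langle X(\mathbf r,\tau)X(\mathbf 0,0)\rangle-\langle X(\mathbf 0,0)\rangle^2.$$

### 3.2 The uniqueness theorem

The transformations $X\mapsto\pm X+a$ preserve $C$, and an additive constant in $V$ has no effect. We therefore call $V$ and $\tilde V$ *equivalent* if $\tilde V(x)=V(\pm x+a)+b$ for some constants $a$ and $b$.

A unique shift removes the term $x^{n-1}$ from $V$. We call the result the *centered form* of $V$. We call $V$ *nondegenerate* if $n\le4$, or if the coefficient of $x^{n-2}$ in its centered form is nonzero.

**Theorem 1.** *Let $d\le3$. Let $X$ and $\tilde X$ be equilibrium fields on $\mathcal D$ with parameters $(\Gamma,\mu,\eta,V)$ and $(\tilde\Gamma,\tilde\mu,\tilde\eta,\tilde V)$, and suppose that they have the same covariance function. Then $(\Gamma,\mu,\eta)=(\tilde\Gamma,\tilde\mu,\tilde\eta)$, and the two potentials have the same degree and leading coefficient. The potentials are equivalent in each of the following cases.*

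*(a) $\mathcal D$ is $\mathbb R^d$ or a torus, and both centered forms are even.*

*(b) $\mathcal D$ is a torus and $V$ is nondegenerate. No further condition is placed on $\tilde V$.*

*(c) $\mathcal D$ is a torus, and both centered forms are even apart from a linear term.*

On a torus, equivalence implies that $\tilde X-\langle\tilde X\rangle$ has the same law as $X-\langle X\rangle$ or as its negative. The theorem is proved in Section 7.

## 4 Dynamic Correlations

From now on, a field without a time argument is evaluated at $t=0$.

### 4.1 Relaxation spectrum and sum rules

The transition operators of an equilibrium field form a self-adjoint contraction semigroup $e^{-tA}$ on the $L^2$ space of its fixed-time law. This semigroup commutes with spatial translations. The spectral theorem therefore gives a finite positive measure $\nu$ on $\mathbb R^d\times[0,\infty)$ such that
$$C(\mathbf r,\tau)=\int e^{i\mathbf k\cdot\mathbf r-\lambda|\tau|}\,\nu(d\mathbf k,d\lambda).$$
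We call $\nu$ the *relaxation spectrum*. It is determined by $C$, by uniqueness of Fourier and Laplace transforms. If $K(\mathbf 0)=0$, then
$$\|\phi(A)X[K]\|_2^2=\int|K(\mathbf k)|^2\,|\phi(\lambda)|^2\,d\nu. \tag{5}$$

**Lemma 1.** *The covariance determines $\Gamma$, $\mu$, $\eta$ and $\langle V''(X)\rangle$.*

*Proof.* By Itô's formula and the moment assumption, cylinder polynomials belong to the domain of $A$. Let $K$ be real and even with $K(\mathbf 0)=0$. Put $u=X[K]$ and $f(\mathbf s)=\int K(\mathbf q)e^{i\mathbf q\cdot\mathbf s}\,\varpi(d\mathbf q)$. For a cylinder polynomial $G$,
$$A(Gu)=G\,Au+u\,AG-2\Gamma\,\partial_fG,$$
where $\partial_f$ is the derivative in the direction $f$. Taking expectations and using the symmetry of $A$, we obtain $\langle G\,Au\rangle=\Gamma\langle\partial_fG\rangle$.

We apply this identity to $G=u$ and to $G=Au=\Gamma(X[QK]+F(X)[K])$. The second choice is justified by mollifying $X$ and passing to Riemann sums. The results are
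$$\int K^2\lambda\,d\nu=\Gamma\int K^2\,d\varpi,\qquad \int K^2\lambda^2\,d\nu=\Gamma^2\int K^2\big(\mu|\mathbf k|^4+\eta|\mathbf k|^2+\langle V''(X)\rangle\big)\,d\varpi.$$
Varying $K$ proves the claim. ∎

By rescaling the field and time, we assume from now on that $\Gamma=\mu=1$.

### 4.2 Wick integrals of the nonlinear field

Duhamel's formula gives $X=Z+Y$. Here $Z$ is the stationary Gaussian solution of (3) with $F=0$, which has spectral measure $\sigma$, and
$$Y=-\int_0^\infty e^{-tQ}F(X(\cdot,-t))\,dt.$$
The fields $Z$ and $Y$ need not be independent. Let $\vartheta(\mathbf s)=(1+|\mathbf s|^2)^{-d}$ and define
$$y(\mathbf q)=(2\pi)^{-d}\int\vartheta(\mathbf s)Y(\mathbf s)e^{-i\mathbf q\cdot\mathbf s}\,d\mathbf s.$$
We claim that for every $r<\infty$,
$$\|y(\mathbf q)\|_r\le C_r(1+|\mathbf q|)^{-4}. \tag{6}$$

Indeed, the derivatives of order $j$ of the kernel of $e^{-tQ}$ have $L^1$ norm at most $C_jt^{-j/4}e^{-t/2}$. Writing $e^{-i\mathbf q\cdot\mathbf s}=|\mathbf q|^{-8}(\nabla^2)^4e^{-i\mathbf q\cdot\mathbf s}$ and integrating by parts gives
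$$\|e^{-tQ}(\vartheta e^{-i\mathbf q\cdot\mathbf s})\|_{L^1}\le Ce^{-t/4}\min(1,t^{-2}|\mathbf q|^{-8}).$$
Since $\|F(X(\mathbf s,t))\|_r$ is a finite constant, Minkowski's inequality and integration over $t$ yield (6).

For $K\in C_b^\infty(\mathbb R^{dm})$ and $S\subset\{1,\dots,m\}$, put $K_S=\prod_{i\in S}(1-\nabla_{\mathbf q_i}^2)^dK$, and define
$$I_m(K)=\sum_S\int I^Z_{m-|S|}\big(K_S(\mathbf q_S,\cdot)\big)\prod_{i\in S}y(\mathbf q_i)\,d\mathbf q_i.$$
For a tensor product of Schwartz functions this equals $:\!X[K_1]\cdots X[K_m]\!:$, by the second Wick rule. Hölder's inequality, (1) and (6) give
$$\|I_m(K)\|_r\le C\sum_S\int\|K_S(\mathbf q_S,\cdot)\|_{L^2(\sigma^{\otimes(m-|S|)})}\prod_{i\in S}\frac{d\mathbf q_i}{(1+|\mathbf q_i|)^4}. \tag{7}$$
Because $d\le3$, the following statements are consequences of (4), (7) and dominated convergence.

**Lemma 2.** *Fix $r<\infty$ and $\delta>0$, and consider kernels in a bounded subset of $C_b^\infty$.*

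*(i) The variables $I_m(K)$ are bounded in $L^r$. They converge in $L^r$ if the kernels and their derivatives converge pointwise.*

*(ii) If $K$ vanishes unless $j$ specified variables all have modulus at least $\delta R$, then $\|I_m(K)\|_r=O(R^{-jh})$.*

*(iii) If (ii) applies with $j=m$, then $\|I_m(K)-I_m^Z(K)\|_r=O(R^{-(m+1)h})$.*

Every kernel can be approximated as in (i) by compactly supported kernels, and these by finite sums of tensor products. Hence $I_m(K)$ is a function of $X$, and the Wick product rule extends to these variables. Mollifying $X$ shows in the same way that
$$I_j(1)=\;:\!X(\mathbf 0)^j\!:,\qquad I_j\big(K(\mathbf q_1+\dots+\mathbf q_j)\big)=(:\!X^j\!:)[K]$$
for Schwartz $K$.

### 4.3 Action of the generator

Write $F(X)=\sum_{j=0}^pf_j:\!X^j\!:$. We define two operations on kernels.

The operation $A_0$ multiplies $K$ by $E=\sum_iQ(\mathbf q_i)$.

The operation $A_1$ is the sum over all ways of performing the following two steps.

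- *Branching.* Replace one variable by a sum of $j$ new variables, where $0\le j\le p$, and multiply by $f_j$.
- *Contraction.* Pair some of the new variables, possibly none, with distinct old variables. Give each pair opposite wavevectors and integrate against $\sigma$.

Since $\sigma$ is finite, $A_1$ preserves bounded subsets of $C_b^\infty$ and the convergence in Lemma 2(i). We write $I$ for the linear extension of the maps $I_m$ to finite sums of kernels of different orders.

**Lemma 3.** *If $K$ and $A_0K$ belong to $C_b^\infty$, then $I(K)$ lies in the domain of $A$, and $AI(K)=I(A_0K+A_1K)$.*

*Proof.* For tensor products of compactly supported kernels, apply Itô's formula. The linear drift and the noise form the Ornstein–Uhlenbeck generator, which acts on Wick products as $A_0$. The nonlinear drift contributes
$$\sum_iF(X)[K_i]\;:\!\prod_{l\ne i}X[K_l]\!:,$$
which equals $I(A_1K)$ by the product rule. Since $A$ is closed, Lemma 2(i) extends the identity first to compactly supported kernels and then, by smooth truncation, to the stated class. ∎

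## 5 Relaxation Thresholds from the Langevin Equation

### 5.1 The threshold law

Assume $n\ge4$. Fix $N\ge2$ and put
$$v=\Big\lceil\frac{N-1}{p-1}\Big\rceil.$$
This is the least number of branchings that can produce $N$ modes from one.

Let $\mathcal T_N$ be the set of rooted plane trees with $N$ leaves and $v$ internal vertices, each of which has between $2$ and $p$ children. For an internal vertex $u$, let $j_u$ be its number of children and $N_u$ the number of leaves below it. Define
$$w(T)=\prod_u\frac1{N_u^4-N_u},\qquad F_T(x)=\prod_u\frac{F^{(j_u)}(x)}{j_u!},\qquad P_N(x)=\sum_{T\in\mathcal T_N}w(T)F_T(x).$$
For example, a centered quartic potential with leading term $gx^4/4$ has $P_2=3gx/14$ and $P_3=g/78$.

Let $\psi\in C_c^\infty(\mathbb R^d)$ and $\phi\in C_c^\infty(0,\infty)$ be real functions such that
$$\lambda<\frac{|\xi|^4}{(N-1)^3}\qquad\text{for }\xi\in\operatorname{supp}\psi,\ \lambda\in\operatorname{supp}\phi. \tag{8}$$
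The covariance determines the numbers
$$J_R=\int\psi(\mathbf k/R)^2\,\phi(\lambda/R^4)^2\,d\nu.$$

**Theorem 2.** *Let $X$ be an equilibrium field with $d\le3$, $n\ge4$ and $\Gamma=\mu=1$. Under condition (8),*
$$\lim_{R\to\infty}R^{8v+2Nh}J_R=N!\int\psi\Big(\sum_i\xi_i\Big)^2\phi\Big(\sum_i|\xi_i|^4\Big)^2\big\langle\mathcal A_N(\xi;X(\mathbf 0))^2\big\rangle\prod_{i=1}^N\frac{d\xi_i}{(2\pi)^d|\xi_i|^4}. \tag{9}$$
*Here $\mathcal A_N(\xi;x)$ is a polynomial in $x$ that does not depend on $\psi$ or $\phi$. Its coefficients are real and continuous on the region $\sum|\xi_i|^4<|\sum\xi_i|^4/(N-1)^3$. For every unit vector $\mathbf e$,*
$$\mathcal A_N(\mathbf e,\dots,\mathbf e;x)=(-1)^vP_N(x).$$

*Proof.* **Step 1: Expansion with a controlled remainder.** Put $\epsilon=R^{-4}$ and $K_0=\psi(\cdot/R)$. By (5), $J_R=\|\phi(\epsilon A)I(K_0)\|_2^2$.

Let $G_z$ multiply a kernel by $(z-\epsilon E)^{-1}$. In the scaled variables $\xi_i=\mathbf q_i/R$, each derivative of $\epsilon E$ is bounded by a constant times $1+\epsilon E$. For nonreal $z$ in a bounded set, each derivative of the multiplier is therefore bounded by a constant times a power of $|\operatorname{Im}z|^{-1}$, uniformly in $R\ge1$.

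Lemma 3 applies to $G_zK$ for every $K\in C_b^\infty$. It gives
$$(z-\epsilon A)^{-1}I(K)=I(G_zK)+\epsilon\,(z-\epsilon A)^{-1}I(A_1G_zK).$$
Iterate this identity $M=v+N$ times. Self-adjointness gives $\|(z-\epsilon A)^{-1}\|\le|\operatorname{Im}z|^{-1}$, so by (7) the remainder has $L^2$ norm at most $C\epsilon^M|\operatorname{Im}z|^{-C}$. Formula (2) then yields
$$\phi(\epsilon A)I(K_0)=\sum_{j<M}\epsilon^jU_j+O_{L^2}(\epsilon^M), \tag{10}$$
where
$$U_j=-\frac1\pi\int\bar\partial\phi^{\mathbb C}(z)\,I\big(G_z(A_1G_z)^jK_0\big)\,d^2z.$$

Each $U_j$ is a finite sum over diagrams. A diagram is a plane tree with $j$ successive branchings, together with a partial pairing of leaves that have different parents. Each line carries the sum of the wavevectors of the leaves below it. We call a line *active* at stage $l$ if, after $l$ applications of $A_1$, it has been created but has neither branched nor been contracted.

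At every stage, the wavevectors of the active lines sum to the root wavevector $\mathbf k$. At stage $l$ there are at most $1+l(p-1)$ active lines. Let $e_l$ be the sum of $\epsilon Q$ over them. Apart from the constants $f_i$, the integrand of a diagram is
$$\psi(\mathbf k/R)\,\phi[e_0,\dots,e_j]. \tag{11}$$
By the resolvent bounds above, (11) is bounded in $C_b^\infty$ as a function of the scaled leaf variables, uniformly in $R$.

**Step 2: At least $N$ leaves have large wavevectors.** For $m\le N-1$, convexity gives
$$\sum_{i=1}^m|\xi_i|^4\ge\frac{|\xi_1+\dots+\xi_m|^4}{(N-1)^3}.$$
Combine this with (8), the compactness of the supports and the positivity of $Q$. We obtain $\delta'>0$ with the following property, for large $R$ and $\mathbf k/R\in\operatorname{supp}\psi$:

> If fewer than $N$ active lines at stage $l$ have modulus at least $\delta'R$, then $e_l$ lies to the right of $\operatorname{supp}\phi$, at a distance bounded below.

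The divided difference vanishes when all its nodes lie to the right of $\operatorname{supp}\phi$. Distinct active lines have disjoint sets of descendant leaves, and a diagram has at most $Mp$ leaves. Hence (11) vanishes unless at least $N$ leaves have modulus at least $2\delta R$, where $2\delta=\delta'/(Mp)$.

Choose a smooth even function $\chi$ that is $0$ for $|\xi|\le\delta$ and $1$ for $|\xi|\ge2\delta$. Insert $1=\chi+(1-\chi)$ at every leaf. Call a leaf *hard* if it carries $\chi$ and *soft* otherwise. Terms with fewer than $N$ hard leaves vanish.

An unpaired hard leaf contributes a factor $R^{-h}$, by Lemma 2(ii). A pair containing a hard leaf contributes $R^{-2h}$, by (4). Thus a term with $m$ hard leaves is $O_{L^2}(R^{-mh})$. It follows that
$$U_j=0\quad(j<v),\qquad\|U_j\|_2=O(R^{-Nh})\quad(v\le j<M).$$
Up to an error $o(R^{-4v-Nh})$, the only contribution to (10) therefore comes from the terms of $U_v$ with exactly $N$ hard leaves.

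**Step 3: Summing over soft leaves.** In these terms, fewer than $N$ lines are active at each stage $l<v$. Hence
$$\phi[e_0,\dots,e_v]=\frac{\phi(e_v)}{\prod_{l<v}(e_v-e_l)}.$$
Wherever the term is nonzero, the denominators are bounded away from zero, the $N$ hard leaves are unpaired, and their cutoffs equal one.

By the minimality of $v$, every internal vertex has at least two children that lead to hard leaves. Deleting the soft leaves therefore produces a tree $T\in\mathcal T_N$.

Now set the soft wavevectors to zero in the integrand, and replace $\epsilon Q(R\xi)$ by $|\xi|^4$. The resulting change in the integrand, and in each of its $\mathbf q$-derivatives, is at most
$$C\min\Big\{1,\ R^{-1}\Big(1+\sum_{\rm soft}|\mathbf q_i|\Big)\Big\}.$$
The change vanishes unless all hard wavevectors have modulus at least $\delta R$. By (7) and dominated convergence, its contribution is $o(R^{-Nh})$.

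After summation over the orders of branching, the hard variables carry the kernel $K_T(\cdot/R)$, where
$$K_T(\xi)=\psi\Big(\sum\xi_i\Big)\,\phi\Big(\sum|\xi_i|^4\Big)\,\theta_T(\xi),\qquad\theta_T=\sum_{\rm orders}\ \prod_{l<v}\frac1{e_v-e_l},$$
and the $e_l$ now take their limiting values. If $m$ soft leaves are unpaired, then
$$I_{N+m}\big(K_T(\cdot/R)\otimes1\big)=I_N^Z\big(K_T(\cdot/R)\big):\!X(\mathbf 0)^m\!:+\;O_{L^2}(R^{-(N+1)h}).$$
This follows from the product rule and Lemma 2, because contracting a hard variable replaces its factor $R^{-h}$ by $R^{-2h}$.

At a vertex with $j$ children, the $j_u$ retained children can be placed in $\binom j{j_u}$ ways, and
$$\sum_jf_j\binom j{j_u}:\!X^{j-j_u}\!:\;=\frac{F^{(j_u)}(X)}{j_u!}.$$
The pairings of soft leaves are exactly those required by the product rule to multiply these factors together. We conclude that
$$U_v=\sum_{T\in\mathcal T_N}I_N^Z\big(K_T(\cdot/R)\big)\,F_T(X(\mathbf 0))+o_{L^2}(R^{-Nh}). \tag{12}$$

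**Step 4: Passing to the limit.** For $T,T'\in\mathcal T_N$, put
$$H_R=R^{2Nh}\,I_N^Z\big(K_T(\cdot/R)\big)\,\overline{I_N^Z\big(K_{T'}(\cdot/R)\big)}.$$
These variables are bounded in $L^2$, and they depend only on the modes of $Z$ with $|\mathbf q|\ge\delta R$.

Let $G$ be any square-integrable random variable. Its conditional expectation given $Z$ is the $L^2$ limit, as $\Lambda\to\infty$, of its conditional expectations given the modes with $|\mathbf q|\le\Lambda$. The latter are independent of $H_R$ once $\delta R>\Lambda$. Hence $\langle H_RG\rangle-\langle H_R\rangle\langle G\rangle\to0$.

Apply this with $G=F_T(X(\mathbf 0))F_{T'}(X(\mathbf 0))$. Away from the origin, $R^{2h}\sigma(R\,d\xi)$ converges vaguely to $d\xi/((2\pi)^d|\xi|^4)$. On a torus this is the convergence of Riemann sums. Equations (1), (10) and (12) now give (9), where $\mathcal A_N$ is the symmetrization in $\xi$ of $\sum_T\theta_T(\xi)F_T(x)$.

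Finally, let all $\xi_i$ equal $\mathbf e$. Then $e_l-e_v$ is the sum of $N_u^4-N_u$ over the vertices that are available to branch at stage $l$. Generate an order at random by choosing each available vertex with probability proportional to $N_u^4-N_u$. A given order then has probability
$$\frac{\prod_u(N_u^4-N_u)}{\prod_{l<v}(e_l-e_v)}.$$
These probabilities sum to one, so $\theta_T=(-1)^vw(T)$. ∎

### 5.2 Consequences for the covariance

**Corollary 1.** *Two equilibrium fields on $\mathcal D$ with $\Gamma=\mu=1$, the same degree $n\ge4$ and the same covariance have the same value of $\langle P_N(X(\mathbf 0))^2\rangle$ for every $N\ge2$.*

*Proof.* Take bump functions $\psi$ and $\phi$ centered at $N\mathbf e$ and $N$. Condition (8) holds when their supports are small. By strict convexity, the support of the integrand in (9) shrinks with them to the point $(\mathbf e,\dots,\mathbf e)$. Divide (9) by the same expression with $\langle\mathcal A_N^2\rangle$ replaced by $1$. The quotient tends to $\langle P_N(X(\mathbf 0))^2\rangle$. ∎

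**Corollary 2.** *If an equilibrium field has a space-time spectral density that is a rational function of $(\mathbf k,\omega)$, then $V$ is quadratic.*

*Proof.* By the first sum rule, $\nu=\nu_{\mathbf k}(d\lambda)\,\varpi(d\mathbf k)$ on $\{\lambda>0\}$. The spectral density is $\int2\lambda(\lambda^2+\omega^2)^{-1}\nu_{\mathbf k}(d\lambda)$. If its denominator is $D(\mathbf k,\omega)$, Stieltjes inversion shows that this part of $\nu$ is carried by $\{D(\mathbf k,i\lambda)=0\}$.

Suppose $n\ge4$ and take $N=p$. Then $\mathcal A_N=f_p/(e_1-e_0)$, which never vanishes. Let $D_0$ be the part of $D$ of highest degree when $\omega$ has weight four. Choose $(\xi,\lambda)$ such that
$$\frac{|\xi|^4}{N^3}<\lambda<\frac{|\xi|^4}{(N-1)^3},\qquad D_0(\xi,i\lambda)\ne0.$$
For narrow bump functions centered at this point, $J_R=0$ for large $R$. The right side of (9) is positive, which is a contradiction. ∎

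## 6 Threshold Amplitudes of High Order

Call $p-j_u$ the *deficiency* of an internal vertex. Let $\alpha$ be a partition of an integer $i\le p-2$, with $\ell(\alpha)$ parts. Let $W_v(\alpha)$ be the total weight $w$ of the plane trees with $v$ internal vertices whose nonzero deficiencies form $\alpha$. These trees have $N=1+v(p-1)-i$ leaves, and they belong to $\mathcal T_N$.

A tree with no deficient vertex is called *full*. We write $a_v=W_v(\emptyset)$. The next lemma says that each deficient vertex has about $v$ effective positions.

**Lemma 4.** *There is an infinite set $\mathcal V$ of positive integers, depending only on $p$, such that for every partition $\alpha$ of an integer at most $p-2$,*
$$W_v(\alpha)=a_v\,v^{\ell(\alpha)+o(1)}\qquad\text{as }v\to\infty\text{ in }\mathcal V.$$

*Proof.* **Growth of full trees.** Let $b_N$ be the total weight of the full trees with $N$ leaves. Then $b_1=1$ and
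$$(N^4-N)\,b_N=\sum_{N_1+\dots+N_p=N}b_{N_1}\cdots b_{N_p}. \tag{13}$$
The number of plane trees grows at most exponentially, so $\Phi(x)=\sum b_Nx^N$ has a positive radius of convergence $\rho$.

For a finite $x$ with $0<x\le\rho$, put $S(M)=\sum_{N\le M}b_Nx^N$. Equation (13) gives $S(M)^p\le(pM)^4S(pM)$. With $B=p^{4p/(p-1)}$, the ratio $s(M)=S(M)^{p-1}/(BM^4)$ therefore satisfies $s(pM)\ge s(M)^p$. If $s(M)>1$ for some $M$, then $S(p^jM)$ grows exponentially in $p^j$, which contradicts $x\le\rho$. Thus
$$S(M)^{p-1}\le BM^4\qquad\text{for all }M>0. \tag{14}$$
Taking $M=1$ shows that $\rho$ is finite. From now on let $x=\rho$, and write $\beta_N=b_N\rho^N$.

We claim that $\sum\beta_N=\infty$. Otherwise (13) gives $\sum N^4\beta_N<\infty$, so $\Phi$ and its first three derivatives have finite limits at $\rho$. But $\Phi$ solves
$$(x\partial_x)^4\Phi-x\partial_x\Phi=\Phi^p,$$
so it would continue analytically through $\rho$. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at its positive radius of convergence.

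Hence $\beta_N\ge N^{-2}$ for infinitely many $N$. Let $\mathcal V$ be the set of $v$ for which this holds with $N=1+v(p-1)$.

**Heights of full trees.** Define
$$g_N=\rho^N\sum_Tw(T)\sum_{\text{leaves of }T}2^{\rm depth},$$
where $T$ ranges over the full trees with $N$ leaves. For $N\ge2$,
$$(N^4-N)\,g_N=2p\sum_{N_1+\dots+N_p=N}g_{N_1}\beta_{N_2}\cdots\beta_{N_p}.$$
Let $G(M)=\max_{N\le M}g_N$, with $G(M)=0$ for $M<1$. Split the sum according to whether $N_1\ge(1-\varepsilon)N$. By (14) and $N^4-N\ge N^4/2$,
$$G(M)\le g_1+4pB\,\big[\varepsilon^4G(M)+G((1-\varepsilon)M)\big].$$
Choose $\varepsilon$ so that $4pB\varepsilon^4\le1/2$. Iterating the inequality shows that $G$ grows at most polynomially.

Consequently, for large $v\in\mathcal V$, the full trees with $v$ internal vertices and height greater than $H$ have total weight at most $2^{-H}v^Ca_v$. We take $H=(\log v)^2$, so that this weight is $O(v^{-j}a_v)$ for every $j$.

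**Deficient trees.** Complete a tree counted by $W_v(\alpha)$ to a full tree by appending the missing leaves at each deficient vertex. A full tree has at most $v^{\ell(\alpha)}$ preimages under this map.

A full tree of height at most $H$ has at least $v/H$ internal vertices whose children are all leaves, since every internal vertex lies on a path from the root to one of them. Any of these vertices can be made deficient. Such a tree therefore has at least $c(v/H)^{\ell(\alpha)}$ preimages.

Completion decreases the weight. Adding one leaf increases $N_u$ by one along a single path, on which the values of $N_u$ are distinct. Each affected factor of $w$ changes by a ratio of at most $1+C/N_u$. At most $p-2$ leaves are added. Thus, for a tree of height $H'$, completion decreases the weight by a factor of at most $(H'+1)^C$.

This factor is $v^{o(1)}$ for trees of height at most $H$. For taller trees it is at most $(v+1)^C$, so their contribution remains negligible. The upper and lower bounds follow. ∎

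## 7 Hamiltonian from the Covariance Function

We now prove Theorem 1. By Lemma 1, the two fields have the same $\Gamma$, $\mu$, $\eta$ and $\langle V''\rangle$. We rescale both so that $\Gamma=\mu=1$, and shift each so that its potential is centered.

### 7.1 Degree and leading coefficient

Suppose $n>\tilde n$, and take $N=n-1$. For $X$ we have $v=1$, and $P_N$ is a nonzero constant. With the bump functions of Corollary 1, $J_R$ is therefore of exact order $R^{-8-2Nh}$.

If $\tilde n\ge4$, Theorem 2 applied to $\tilde X$ gives $J_R=O(R^{-16-2Nh})$. If $\tilde n=2$, the spectrum of $\tilde X$ at $\mathbf k\ne\mathbf 0$ lies on $\lambda=Q(\mathbf k)+\text{const}$, so $J_R=0$ for large $R$. Both alternatives are contradictions. By symmetry, $n=\tilde n$.

If $n=2$, the equality of $\langle V''\rangle$ completes the proof. Otherwise write
$$F(x)=g\sum_{l=0}^pc_lx^{p-l},\qquad c_0=1,\quad c_1=0,\qquad m_j=\langle X(\mathbf 0)^j\rangle,$$
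and use tildes for the second field. Since $P_p=g/(p^4-p)$ and $g,\tilde g>0$, Corollary 1 gives $g=\tilde g$.

The even moments are positive, because the first sum rule shows that the field is not constant. Reflection of a field multiplies $c_l$ and $m_l$ by $(-1)^l$.

### 7.2 Moment identities

A vertex of deficiency $j$ contributes $g\,t_j(x)$ to $F_T$, where
$$t_j(x)=\sum_{l\le j}\binom{p-l}{j-l}c_l\,x^{j-l}.$$
Thus, for $i\le p-2$ and $N=1+v(p-1)-i$,
$$P_N=g^v\sum_{\alpha\vdash i}W_v(\alpha)\prod_{j\in\alpha}t_j.$$

For a partition $\gamma$ with all parts at least two, put $c_\gamma=\prod_{l\in\gamma}c_l$, and let $|\gamma|$ be the sum of its parts. Define its *cost* by
$$\operatorname{cost}(\gamma)=\sum_{l\in\gamma}(l-1).$$

Regard the $c_l$ as indeterminates. The coefficient of $c_\gamma x^{i-|\gamma|}$ in $g^{-v}P_N$ is a fixed nonnegative combination of the $W_v(\alpha)$. The longest $\alpha$ that occurs consists of the parts of $\gamma$ and $i-|\gamma|$ ones. By Lemma 4, the coefficient is $a_vv^{i-\operatorname{cost}(\gamma)+o(1)}$ along $\mathcal V$.

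Squaring and applying Corollary 1, we obtain for each $i\le p-2$
$$\sum_\gamma D_{v,i}(\gamma)\,\big[c_\gamma m_{2i-|\gamma|}-\tilde c_\gamma\tilde m_{2i-|\gamma|}\big]=0. \tag{15}$$
The sum runs over the unions of two such partitions, each of size at most $i$. The numbers $D_{v,i}(\gamma)$ do not depend on the coefficients of the potentials, and along $\mathcal V$ they satisfy
$$D_{v,i}(\gamma)=a_v^2\,v^{2i-\operatorname{cost}(\gamma)+o(1)}.$$
Letting $v\to\infty$ gives the following principle.

> **(P)** Among the partitions whose bracket in (15) is nonzero, there cannot be exactly one of least cost.

The empty partition is the only one of cost zero. Hence
$$m_{2i}=\tilde m_{2i}\qquad(i\le p-2). \tag{16}$$
Since $2(p-2)\ge p-1$, this includes all even orders up to $p-1$.

Let $r$ be the least odd index with $3\le r\le p-2$ and $(c_r,\tilde c_r)\ne(0,0)$. Set $r=\infty$ if there is none. We claim that
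$$c_j=\tilde c_j\qquad(j<r,\ j\le p-2). \tag{17}$$
Otherwise let $j$ be the least exception, which is even, and take $i=j$ in (15). By (16), only partitions containing the part $j$ can have a nonzero bracket. The unique cheapest of these is $(j)$. Its bracket is $(c_j-\tilde c_j)m_j\ne0$, which contradicts (P).

### 7.3 Even potentials

In case (a), all $c_l$ and $\tilde c_l$ with odd $l$ vanish. By (17), only $c_{p-1}$ remains to be determined. We have
$$\langle V''(X)\rangle=\kappa+g\sum_{l<p,\ l\text{ even}}(p-l)\,c_l\,m_{p-1-l}.$$
The left side is the same for both fields by Lemma 1, and so are the moments by (16). Hence $c_{p-1}=\tilde c_{p-1}$, which proves (a).

### 7.4 Asymmetric potentials

The polynomial $U=V-\tilde V$ has degree at most $p-1$. We show that in cases (b) and (c), after a possible reflection of $\tilde X$,
$$\langle U(X(\mathbf 0))\rangle=\langle U(\tilde X(\mathbf 0))\rangle. \tag{18}$$

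Suppose first that $r=\infty$. This includes case (c) and all quartic potentials. Then $U$ is even apart from a linear term. Since $m_1^2=m_2-C(\mathbf 0,0)=\tilde m_1^2$, we can choose the reflection so that $m_1=\tilde m_1$. Together with (16), this gives (18).

Now suppose that $r<\infty$, so that we are in case (b) with $p\ge5$. Then $c_2=\tilde c_2\ne0$. Take $i=r$ in (15), and put $\Delta_l=c_rm_l-\tilde c_r\tilde m_l$. By (16) and (17), only two kinds of partition can have a nonzero bracket.

- The first kind is $(r)\cup\gamma'$, where $\gamma'$ has even parts and $|\gamma'|=2j<r$. Its bracket is $c_{\gamma'}\Delta_{r-2j}$. Its cost is at least $r-1+j$, with equality only when all parts of $\gamma'$ equal $2$.
- The second kind is $(r,r)$. Its bracket is $c_r^2-\tilde c_r^2$. Its cost is $2(r-1)$, which exceeds $r-1+j$ whenever $2j<r$.

If some $\Delta_{r-2j}$ were nonzero, the least such $j$ would contradict (P), because $c_2\ne0$. All of them therefore vanish, and (P) then gives $c_r^2=\tilde c_r^2$. Choose the reflection so that $c_r=\tilde c_r\ne0$. It follows that $m_l=\tilde m_l$ for every odd $l\le r$.

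For $r<i\le p-2$, a nonzero bracket in (15) requires a part of size at least $r$. The unique cheapest such partition is $(r)$, so $m_{2i-r}=\tilde m_{2i-r}$. The odd moments thus agree up to order $2(p-2)-r$, which is at least $p-2$. With (16), this proves (18).

We finish with Henderson's argument [8]. On the torus, the Gibbs law of $\tilde X$ has density proportional to $\exp\int_{\mathcal D}U(x)$ with respect to that of $X$. The sum of the two relative entropies between these laws is
$$|\mathcal D|\,\big(\langle U(\tilde X(\mathbf 0))\rangle-\langle U(X(\mathbf 0))\rangle\big),$$
which vanishes by (18). Hence $\int_{\mathcal D}U(x)$ is almost surely constant. This functional is continuous, and the Gibbs law has full support in the continuous functions. Evaluating it on constant fields shows that $U$ is constant. This proves (b) and (c). ∎

## 8 Conclusions

For Spartan Langevin fields with polynomial potentials in up to three dimensions, the space-time covariance carries much more than second moments. Its slowly relaxing part at high wavenumbers gives the degree and leading coefficient of the potential. For $n\ge4$ it also gives the even one-point moments, about the center of the potential, up to order $2n-6$. This determines the Hamiltonian within the class of even potentials. On a torus it determines every nondegenerate potential up to equivalence, and with it the law of the centered field up to sign. Corollary 2 shows in addition that no effective model with a rational spectral density reproduces the covariance of such a nonlinear field exactly.

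Two uniqueness questions remain open: asymmetric potentials on $\mathbb R^d$, and degenerate potentials on a torus outside case (c). The results concern exact covariance functions and provide no stability estimate. Since the threshold contributions decay as high powers of the wavenumber, reconstruction from finite data is a separate problem.
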